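# A Short Correctness Proof for the Extrapolation of Elementary Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Laird and Saul gave an algorithm that extrapolates *elementary* streams and proved that, over freely generated data types, it learns them in the limit. Their proof rests on two inductions that follow the algorithm from one example to the next. We give a proof that needs neither. We look only at the equations that the algorithm never deletes, and observe that these are exactly the true equations among the streams that it passes to its subproblems. The same observation shows that every correct description is found. It also extends to types that are not freely generated, where it determines which descriptions the algorithm retains.

## 1 Introduction

Imagine that the nested pairs

$$b,\quad [b,a],\quad [[b,a],a],\quad [[[b,a],a],a],\quad \ldots$$

arrive one at a time, and that you must find the rule behind them. Call the sequence $X$. You might set its first element aside and hand the others to an assistant $Y$, who splits each pair and hands the halves to two more assistants, $L$ and $R$. Then $R$ never sees anything but $a$, and $L$ sees the same sequence that you do. So the equations

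$$X=\langle b\mid Y\rangle,\qquad Y=\mathbf{cons}(L,R),\qquad L=X,\qquad R=a$$

are never refuted. No calculation is needed to check that they define the input, because the four sequences that were handed around are a solution.

The algorithm of Laird and Saul [5] tries all such divisions of the work at once. Their main result [5, Theorem 14] concerns the *delay* of a description, which is one more than the depth to which initial values are nested in it. It says that if the least delay of a description of the input is $k$, then after some number $m\ge k$ of examples, every description of delay at most $k$ held by the algorithm is correct.

In this paper we show that the reasoning in the example proves the whole theorem. Sections 3 and 4 set out the definitions and the algorithm. The proof is in Sections 5.1–5.3, and Section 5.4 extends it beyond the types analyzed in [5]. No result from [5] is assumed.

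## 2 Related Work

The proof in [5] describes the algorithm's state after each finite prefix of the input. It defines a recursive notion of consistency with a prefix (Definition 10) and proves a Soundness Lemma (Lemma 11). It then defines the $r$-approximations of a description (Definition 12) and proves a Completeness Lemma (Lemma 13). Each lemma is an induction on the number of examples, with a case analysis and a further structural descent inside it. Here both definitions disappear, and the two lemmas give way to Lemma 6, which is read off the algorithm without induction. Laird, Saul and Dunning returned to the subject in [6]. We have not had access to the text of that paper, so our comparison is with [5], the only proof we have seen.

We keep one step from [5]: among finitely many candidates, all the wrong ones are gone after a finite time. This kind of argument goes back to Gold [1]. The required finiteness is asserted in [5] in the course of the proof. It needs a reason, since over pairs there are already infinitely many descriptions of delay one, and Lemma 4 supplies it.

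The other ingredients also have precedents. Huet [3] proved the Knuth–Bendix procedure correct by studying the rules that are never removed, and we borrow that device. Unique solvability of guarded stream equations is standard [2]. Induction spaces resemble what were later called version space algebras [7, 4], and passing examples downward by inverting operators is central to FlashMeta [8].

## 3 Data Types and Structures

### 3.1 Types

Values are built from a finite set of *constructors*, with atoms counted as constructors of arity zero. Constructors may be partial. The type is *freely generated* if each value can be built in only one way, so that values may be regarded as finite terms. Pairs are an example. Except in Sections 4.1 and 5.4 we assume free generation, as does the correctness proof in [5].

### 3.2 Streams

A *stream* is an infinite sequence of values. We write $\langle v\mid Y\rangle$ for the stream with head $v$ and tail $Y$. Constructors act on streams position by position; in particular, an atom denotes a constant stream.

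**Definition 1** A *description* is a finite tree of names in which each name $S$ has one equation, of one of these forms:

- (initial value) $S=\langle v\mid T\rangle$, where $v$ is a value and $T$ is the only child of $S$;
- (functional) $S=f(T_1,\ldots,T_r)$, where $f$ is a constructor, $r\ge0$, and the $T_j$ are the children of $S$;
- (equality) $S=U$, where $S$ is a leaf and $U$ is an ancestor of lower level.

The *level* $\ell(S)$ is $1$ at the root. It rises by one from a name to its child under an initial-value equation, and is unchanged under a functional equation. The *delay* of the description is the largest level in it. ∎

These are the proper elementary descriptions of [5], where the level is called the delay relative to the root. We identify descriptions that differ only in their names.

A *solution* assigns a stream to each name so that all the equations hold. A description *describes* $X$ if it has a solution with $X$ at the root. The class $SS(k)$ consists of the streams whose descriptions have least delay $k$. The following lemma confirms that a description cannot describe two different streams.

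**Lemma 2** A description has at most one solution.

PROOF: Suppose two solutions differ at the $i$th element of $S$. Choose the pair $(S,i)$ with $i+\ell(S)$ least and, subject to that, with $S$ deepest in the tree. According to the form of the equation for $S$, the solutions also differ at $(T,i-1)$, at some $(T_j,i)$, or at $(U,i)$. (In the first case $i>1$, since both heads are $v$.) The first two pairs have the same sum and a deeper name, and the third has a smaller sum. Each contradicts our choice. ∎

### 3.3 Induction Spaces

An *induction space*, or *space*, is a name together with a finite set of alternative equations for it, of the forms above. Each equation has its own children, which are again spaces. A newly created space holds only the placeholder $\Box$. The spaces form a tree whose root is called *MAIN-SPACE*. Levels are defined as before, and an equation has the level of the space that holds it.

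**Definition 3** A description is *part of MAIN-SPACE* if it can be obtained by choosing one equation in the root, one in each child of that equation, and so on downward. (This is Definition 8 of [5].) ∎

## 4 The Extrapolation Algorithm

Let $X=\langle x_1,x_2,\ldots\rangle$ be the input. Initially *MAIN-SPACE* is a new space. In *round* $N$ it receives the value $x_N$. Whenever a space $S$ receives its $i$th value $s_i$, it does the following.

1. (Propose) If $i=1$, replace $\Box$ by these equations, in which $T$ and the $T_j$ are new spaces:
   - $S=\langle s_1\mid T\rangle$;
   - $S=f(T_1,\ldots,T_r)$, where $f$ is the outermost constructor of $s_1$;
   - $S=U$, for each ancestor $U$ of lower level.

2. (Test) Treat each equation of $S$ according to its form:
   - $S=\langle v\mid T\rangle$: if $i>1$, send $s_i$ to $T$.
   - $S=f(T_1,\ldots,T_r)$: if $s_i$ has the form $f(y_1,\ldots,y_r)$, send each $y_j$ to $T_j$. Otherwise delete the equation and everything below it.
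   - $S=U$: delete the equation unless $s_i=u_i$, the $i$th value received by $U$.

The value $u_i$ is available because no space has ever received more values than its parent. We let the algorithm run without a halting criterion.

This is the procedure *EXTEND* of [5], with its tests on the first value moved into Step 2. The listing in [5], unlike the definition of delay there, also raises the level under a functional equation. That reading gives the same results. It only adds equations $S=U$ in which $s_1$ is a proper constituent of $u_1$, and these fail at once.

### 4.1 Non-freely Generated Datatypes

Call a decomposition $x=f(y_1,\ldots,y_r)$ *strict* if no $y_j$ equals $x$. Over a general constructive type, such as strings or the naturals, a value may have several strict decompositions, and the algorithm of [5] pursues them all.

Step 1 then proposes a functional equation for each $f$ by which $s_1$ has a strict decomposition. Step 2 replaces a functional equation by one copy for each strict decomposition of $s_i$ by its constructor. A copy includes everything below the equation, with the record of values received there, and it sends the components of its own decomposition to its own children. If there is no strict decomposition, the equation disappears. (In [5] the copies are stored as parallel vectors of spaces.)

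## 5 Analysis

Fix an input stream $X$. It need not be elementary.

### 5.1 Timing

**Lemma 4** [TIMING] Until it is deleted, a space of level $\ell$ receives one value in each of the rounds $\ell,\ell+1,\ldots$, and it receives none earlier. Hence, for each $k$, all equations of level at most $k$ are created in the first $k$ rounds, and there are finitely many of them.

PROOF: The first claim holds for the root. It passes from parent to child by Step 2: a functional child receives a value whenever its parent does, and an initial-value child does so on every occasion but the first. Since a space creates equations only on receiving its first value, those of level $\ell$ are created in round $\ell$. Finally, each round is finite, because a space has finitely many children and a space created during the round can receive only a proper subterm of its parent's value. ∎

### 5.2 Permanence

**Definition 5** A space or equation is *permanent* if it is created and never deleted. The *trace* of a permanent space $S$ is the sequence $\hat S=\langle s_1,s_2,\ldots\rangle$ of all values that it receives. ∎

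By Lemma 4 a trace is infinite, so it is a stream. The root is permanent and its trace is $X$. The ancestors of a permanent space are permanent, as are the children of a permanent equation.

**Lemma 6** [PERMANENCE] Let $S$ be a permanent space.

1. $\hat S=\langle v\mid Y\rangle$ iff $S$ has a permanent equation $S=\langle v\mid T\rangle$ with $\hat T=Y$.
2. $\hat S=f(Y_1,\ldots,Y_r)$ iff $S$ has a permanent equation $S=f(T_1,\ldots,T_r)$ with $\hat T_j=Y_j$ for all $j$.
3. For an ancestor $U$ of lower level, $\hat S=\hat U$ iff $S$ has the permanent equation $S=U$.

PROOF: Since $S$ is permanent, one of its equations can be deleted only by failing its own test.

1. The one initial-value equation of $S$ has head $s_1$, is never deleted, and sends $s_2,s_3,\ldots$ to $T$.
2. An equation with constructor $f$ is proposed and never deleted exactly when every $s_i$ has the form $f(y_{1i},\ldots,y_{ri})$. In that case $\hat T_j=\langle y_{j1},y_{j2},\ldots\rangle$. By free generation, these are the only streams $Y_j$ with $\hat S=f(Y_1,\ldots,Y_r)$.
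3. The equation $S=U$ is proposed, and it is never deleted exactly when $s_i=u_i$ for all $i$. ∎

### 5.3 Correctness

**Theorem 7** [CORRECTNESS] For every $k\ge1$ there is an $m\ge k$ such that, after each round $N\ge m$, a description of delay at most $k$ is part of *MAIN-SPACE* if and only if it describes $X$.

PROOF: By Lemma 4, finitely many equations of level at most $k$ are ever created, all by round $k$. Choose $m\ge k$ so that the non-permanent ones have all been deleted by the end of round $m$. From then on, the equations present at levels at most $k$ are exactly the permanent ones.

Let $D$ have delay at most $k$. If $D$ is part of *MAIN-SPACE* after round $N\ge m$, then its equations are permanent. By Lemma 6 the traces are a solution of $D$. The trace of the root is $X$, so $D$ describes $X$.

Conversely, take a solution of $D$ with $X$ at the root. Working down $D$, we match each name with a permanent space of the same level whose trace is that name's stream. Match the root with *MAIN-SPACE*. Once a name and its ancestors are matched, its equation in $D$ is a true statement about a trace, in one of the three forms of Lemma 6. The lemma supplies the same equation as a permanent one, and with it the matches for the children. The equations so chosen have level at most $k$, so they are present after round $N$. Thus $D$ is part of *MAIN-SPACE*. ∎

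For $X\in SS(k)$, the "only if" half is Theorem 14 of [5]. The "if" half shows that a description of delay $k$ is actually present. So from round $m$ on, any choice of a minimum-delay description from *MAIN-SPACE* is correct.

**Example:** Take the stream in the Introduction and $k=2$. After round 2, the only non-permanent equation left at levels 1 and 2 is $L=b$. It is deleted in round 3, when $L$ receives $[b,a]$. So we may take $m=3$.

### 5.4 Analysis for Other Types

This subsection is not needed for the theorem above. We now use the algorithm of Section 4.1 and assume only that each round is finite, without which it could not read its input. This holds for the strings, naturals and lists of [5], where a value has finitely many strict decompositions and their components are smaller.

Call a description of $X$ *strict* if, in its solution, each functional equation gives a strict decomposition at every position.

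**Theorem 8** For every $k\ge1$ there is an $m\ge k$ such that, after each round $N\ge m$, a description of delay at most $k$ is part of *MAIN-SPACE* if and only if it is a strict description of $X$.

PROOF: Let $V_N$ be the finite set of descriptions of delay at most $k$ that are part of *MAIN-SPACE* after round $N$. Call a choice of equations as in Definition 3 an *occurrence*. The timing in Lemma 4 is unchanged, so after round $k$ the equations of level at most $k$ are only copied or deleted. For $N\ge k$, every occurrence of a member of $V_{N+1}$ therefore descends from an occurrence of the same description after round $N$. Hence $V_k\supseteq V_{k+1}\supseteq\cdots$, and this chain is constant from some $m\ge k$ on.

Let $D\in V_m$. After each round $N\ge k$, the occurrences of $D$ form a finite nonempty set. König's lemma (an infinite, finitely branching rooted tree has an infinite path) gives an infinite line of descent among them. Along this line each name of $D$ receives a stream and every test is passed, using strict decompositions. By Step 2 these streams solve $D$, with $X$ at the root. So $D$ is a strict description of $X$.

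Conversely, let $D$ be a strict description of $X$ with delay at most $k$. At each functional equation, follow the copies that use the decompositions given by the solution of $D$. Working down from the root as before, each name receives its own stream, so its equation is proposed and passes every test. Hence $D\in V_N$ for all $N\ge k$. ∎

Thus the statement of Theorem 14 of [5] holds for these types too. Over nonempty strings every decomposition is strict, so Theorem 7 holds unchanged.

**Example:** Over the naturals the word "strict" cannot be dropped. The stream $X=\langle0,1,2,\ldots\rangle$ has the delay-2 description

$$X=\langle0\mid Y\rangle,\qquad Y=X'+Z,\qquad X'=X,\qquad Z=1.$$

But neither $0$ nor $1$ is a strict sum or product, and the streams $X$ and $Y$ are distinct and not constant. A strict description must therefore begin with two initial values, and so has delay at least 3. The algorithm eventually holds no description of delay at most 2.

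## 6 Summary

Each permanent space of the extrapolation algorithm receives a stream, and its permanent equations are the true elementary equations for that stream. Only finitely many equations are proposed up to any given level, so in time only the permanent ones remain there. This proves the correctness theorem of Laird and Saul together with its converse. Like the original proof, the argument gives no bound on the number $m$ of examples required.

## References

[1] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[2] H. H. Hansen, C. Kupke, and J. Rutten. Stream differential equations: specification formats and solution methods. arXiv:1609.08367, 2016.

[3] G. Huet. A complete proof of correctness of the Knuth–Bendix completion algorithm. *Journal of Computer and System Sciences*, 23:11–21, 1981.

[4] J. Koppel. Version space algebras are acyclic tree automata. arXiv:2107.12568, 2021.

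[5] P. Laird and R. Saul. The extrapolation of elementary sequences. Technical Report FIA-92-31, NASA Ames Research Center, 1992.

[6] P. Laird, R. Saul, and P. Dunning. A model of sequence extrapolation. In *Proceedings of the Sixth Annual Conference on Computational Learning Theory*, pages 84–93, 1993.

[7] T. Lau, S. A. Wolfman, P. Domingos, and D. S. Weld. Programming by demonstration using version space algebra. *Machine Learning*, 53:111–156, 2003.

[8] O. Polozov and S. Gulwani. FlashMeta: a framework for inductive program synthesis. In *Proceedings of OOPSLA*, pages 107–126, 2015.
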